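\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle_P}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\tr}{tr}

\title{Certifying Exponential Input-to-State Stability of Learning-Based Contraction Observers with a Worst-Case Optimal Order of Black-Box Evaluations}
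\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned observer correction term can be validated by checking a matrix partial differential inequality (MPDI) on a grid. For $n$ states and $p$ outputs, the exponential input-to-state stability (E-ISS) theorem of Marani, Filho, Feron and Laleg-Kirati needs order $m^{-(n+p)}$ samples to keep the sampling loss in the rate below $m$, and its error bound has a floor even without noise. This paper validates a two-point inequality on a graded set instead. We consider a known smooth plant evolving in a compact convex set, an observer projected onto that set, and a correction term whose derivatives of order $s\ge2$, in the estimate and the innovation, have a known bound $M$. If the two-point inequality holds in a constant metric with rate margin $m$, then E-ISS is certified from $O((M/m)^{\alpha})$ network evaluations, where
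\[
\alpha=\max\Big\{\frac{n}{s-1},\ \frac{n+\min\{n,p\}}{s}\Big\},
\]
with one additional logarithm when the two exponents coincide. For $s=2$ the exponent falls from $n+p$ to $n$. If the floor-free inequality holds with a margin after the boundary residual is subtracted from the network, the certified bound has no floor. For such certificates the count is optimal in the worst case, up to a constant, among all adaptive randomized procedures that know the network only through evaluations and $M$. In the same model, verifying the MPDI takes $\Omega((M/m)^{(n+p)/(s-1)})$ evaluations in the worst case, which is a strictly larger order for all $n$, $p$ and $s$.
\end{abstract}

\section{Introduction}

Reconstructing the state of a nonlinear system from its output is a basic problem of control theory; see the survey \cite{BAA}. Contraction theory \cite{LS,Bullo} reduces it to two conditions on the correction term of the observer. A matrix partial differential inequality (MPDI) makes the observer forget its initial condition. A boundary condition makes the true state one of its solutions.

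Marani, Filho, Feron and Laleg-Kirati \cite{MFFL} train a neural correction term and a constant metric against these conditions. Their main robustness result \cite[Theorem~3]{MFFL} derives exponential input-to-state stability (E-ISS) from the residuals on a uniform validation grid. With $N_v$ samples, $n$ states and $p$ outputs, sampling lowers the certified rate and raises the error floor by terms of order $N_v^{-1/(n+p)}$. This leaves open how many evaluations of the network an E-ISS guarantee really requires.

Two later works address the floor. Marani and Johansson \cite{MJ} build the boundary condition into a correction term that is affine in the output, and defer the analysis of learning errors. For that architecture the MPDI is affine in the output too, so the output need not be gridded; we make no such restriction on the network. Berin-Costain, Liu and Morris \cite{BLM} feed the residual back into a learned Kazantzis--Kravaris--Luenberger observer, following an idea of Andrieu and Praly \cite{AP}. They prove ISS on a tube under a Jacobian inequality and leave its uniform verification open.

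Differential contraction inequalities have been verified by piecewise affine interpolation \cite{GHM} and by interval analysis \cite{HCD}; see also \cite{Preciado}. In discrete time, Li, Zhong, Hu and Zhang \cite{LZHZ} give a neural network verifier a Jacobian-free inequality on pairs of nearby states. Multi-resolution sampling \cite{BL}, grids layered around an equilibrium \cite{SPM}, and branch and bound with Taylor remainders \cite{WKK} are established tools for Lyapunov inequalities. We use these ideas, the residual subtraction of \cite{AP,BLM}, and the bump functions customary in information-based complexity \cite{Novak}. To our knowledge, the optimal order of the number of evaluations for an observer certificate, and its separation from the cost of the MPDI, are new.

Assume that the plant is known and stays in a compact convex set, and that $M$ bounds the derivatives of order $s\ge2$ of the correction term. Put $q=\min\{n,p\}$ and, for $\Lambda\ge2$,
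\begin{equation}\label{eq:N}
\N(\Lambda)=
\begin{cases}
\Lambda^{n/(s-1)}, & n>q(s-1),\\
\Lambda^{q}\log\Lambda, & n=q(s-1),\\
\Lambda^{(n+q)/s}, & n<q(s-1).
\end{cases}
\end{equation}
The contributions are the following.
\begin{itemize}
\item We certify E-ISS of a projected observer from $O(\N(M/m))$ evaluations whenever a two-point inequality, weaker than the MPDI, holds in a constant metric with margin $m$ (Theorem~\ref{th:main}). For $s=2$ and $p<n$, the rate loss with $N_v$ evaluations is $O(N_v^{-1/n})$ and the added floor is $O(N_v^{-2/n})$.
\item If the MPDI holds and the boundary residual is below an explicit threshold, subtracting that residual gives a certificate of the same size with no floor. Under the hypotheses of \cite[Theorem~3]{MFFL}, our estimate has a larger rate and no larger gains (Corollary~\ref{cor:compare}).
\item We show that $\N(M/m)$ is the optimal worst-case order for floor-free certificates based on evaluations and $M$, even with adaptivity and randomization (Theorem~\ref{th:lower} and Corollary~\ref{cor:minimax}).
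\item We show that verifying the MPDI in the same model costs $\Omega((M/m)^{(n+p)/(s-1)})$ evaluations in the worst case (Theorem~\ref{th:mpdi}). No sharper sampling analysis of the MPDI can therefore reach our count.
\end{itemize}

The reason for the gain is simple. The MPDI requires the \emph{Jacobian} of the network to accuracy $m$ everywhere. At an estimation error of size $r$, stability requires only its \emph{value} to accuracy $mr$. Fine sampling is then needed only near the $n$-dimensional set on which the innovation vanishes.

Section~\ref{sec:prelim} recalls the earlier result and states the problem. Section~\ref{sec:observer} defines the observer and the two-point inequality. Section~\ref{sec:robust} gives the learning error bounds and the main theorem, and Section~\ref{sec:lower} gives the lower bounds. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

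\medskip\noindent\textbf{Notation.}
The Euclidean norm is $\norm{\cdot}$, $\mathsf e_1$ is the first basis vector, and $\He\{A\}=\frac12(A+A^T)$. For $P=P^T\succ0$, we write $\ip{a}{a'}=a^TPa'$, $\norm{a}_P=\ip{a}{a}^{1/2}$ and $\cond(P)=\lambda_{\max}(P)/\lambda_{\min}(P)$. The quantity $\norm{D^jG(z)}_P$ is the supremum of $\norm{D^jG(z)[a_1,\dots,a_j]}_P$ over Euclidean unit vectors $a_i$. We put $d=n+p$. The letter $C$ denotes a positive constant that may change from line to line.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

\subsection{Background on learning-based contraction observers}

Consider the system
\begin{equation}\label{eq:plant}
\dot x=f(x)+u(t)+w(t),\qquad y_e=h(x)+v(t),
\end{equation}
with state $x\in\R^n$, measurement $y_e\in\R^p$, known input $u$, process noise $w$ and measurement noise $v$. The autonomous case is $u=0$. Training on $\X\times\Y$ produces a correction term $\hat k$ and a matrix $P\succ0$, which are meant to satisfy the MPDI at rate $c$,
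\begin{equation}\label{eq:mpdi}
\He\Big\{P\Big[\frac{\partial f}{\partial\hat x}(\hat x)+\frac{\partial\hat k}{\partial\hat x}(\hat x,y)\Big]\Big\}\preceq-cP
\qquad\forall(\hat x,y)\in\X\times\Y,
\end{equation}
and to make the boundary residual $\varepsilon(x)=\hat k(x,h(x))$ vanish.

In \cite{MFFL}, both conditions are checked on a grid of resolution $\rho\propto N_v^{-1/(n+p)}$, with residuals $\delta\ge0$ and $\bar\varepsilon$. Let $l_f$, $\kappa_2$ and $\kappa_{1x}$ be Lipschitz constants of $\partial f/\partial\hat x$, $\partial\hat k/\partial\hat x$ and $\varepsilon$, and let $\kappa_y$ be one for $\hat k$ in $y$. The hypotheses of \cite[Theorem~3]{MFFL} imply \eqref{eq:mpdi} at rate $c_\star$, and $\norm{\varepsilon}\le\varepsilon_\star$ on $\X$, where
\begin{equation}\label{eq:cstar}
c_\star=c-\frac{\delta}{\lambda_{\min}(P)}-\cond(P)\sqrt{n+p}\,(l_f+\kappa_2)\rho,
\qquad
\varepsilon_\star=\bar\varepsilon+\sqrt n\,\kappa_{1x}\rho .
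\end{equation}
That theorem requires $\eta_1=c_\star-\lambda_{\max}(P)>0$. For $u=0$, $\norm w\le\bar w$, $\norm v\le\bar v$ and the observer $\dot{\hat x}=f(\hat x)+\hat k(\hat x,y_e)$, it bounds the error $e=\hat x-x$ by
\begin{equation}\label{eq:old}
\norm{e(t)}\le\sqrt{\cond(P)}\exp(-\eta_1t)\norm{e(0)}
+\frac{\varepsilon_\star+\bar w+\kappa_y\bar v}{2\sqrt{\eta_1\lambda_{\min}(P)}} .
\end{equation}
We have written the residual term as it appears in the proof in \cite{MFFL}. That proof uses \eqref{eq:mpdi} between $x$ and $\hat x$, so it presupposes that the estimate stays in $\X$.

\subsection{Problem statement}

\begin{ass}\label{ass:plant}
The set $\X$ is compact and convex with nonempty interior, and $\Y\supseteq h(\X)$ is compact and convex. The map $f$ is $\mathcal C^1$, and $h,\hat k$ are $\mathcal C^s$ for an integer $s\ge2$, all on the whole space. The signals $u,w,v$ are measurable and locally bounded. Solutions are considered on intervals $[0,T)$, $T\le\infty$, on which $x(t)\in\X$.
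\end{ass}

This assumption is in force throughout, and $P$ is fixed. We write the correction as a function $G(\xi,\nu)$ of the estimate $\xi$ and the innovation $\nu$, in one of two modes:
\begin{equation}\label{eq:G}
G^{\rm raw}(\xi,\nu)=\hat k(\xi,h(\xi)+\nu),\qquad
G^{\rm cen}(\xi,\nu)=\hat k(\xi,h(\xi)+\nu)-\hat k(\xi,h(\xi)).
\end{equation}
The \emph{raw} mode is the trained network itself. The \emph{centered} mode needs no retraining and satisfies $G(\xi,0)=0$.

Fix a closed axis-parallel cube $Q_0\subset\R^n\times\R^p$ of side $\ell_0$ that contains $\X\times(\Y-\Y)$ and has its center on $\{\nu=0\}$. Let $\G(M)$ be the set of $\mathcal C^s$ maps $G:\R^d\to\R^n$ with $\norm{D^sG}_P\le M$ on $Q_0$. Let $\G_0(M)$ be the subset on which $G(\cdot,0)=0$.

\begin{ass}\label{ass:M}
A number $M>0$ is known such that $G\in\G(M)$ in the raw mode, or $G\in\G_0(M)$ in the centered mode.
\end{ass}

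Such an $M$ exists for every $s$ when $h$ and the activation function are smooth, as for the tanh networks of \cite{MFFL}. For $s=2$ it plays the role of $\kappa_2$, although it also bounds the second derivatives in the output.

An \emph{evaluation} returns the derivatives of $G$ of orders $0,\dots,s-1$ at one point of $Q_0$. For $s=2$ this takes the value and the Jacobian of $\hat k$ at no more than two points. Arithmetic is exact. The problem is to certify E-ISS with as few evaluations as possible.

\section{Projected Observer and the Two-Point Inequality}\label{sec:observer}

Let $\pi$ be the Euclidean projection onto $\Y$. Let
$\mathcal K(\hat x)=\{a:\ip{a}{x'-\hat x}\le0\ \forall x'\in\X\}$
be the normal cone of $\X$ in the metric $P$. We use the observer
\begin{equation}\label{eq:obs}
\dot{\hat x}\in f(\hat x)+u+G\big(\hat x,\pi(y_e)-h(\hat x)\big)-\mathcal K(\hat x),\qquad \hat x(0)\in\X .
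\end{equation}
Confining an estimate by convexity is a standard device; see, for example, \cite{ABPM}. The single-valued part of \eqref{eq:obs} is measurable and locally bounded in time, and Lipschitz in $\hat x\in\X$ uniformly in time. Such a field minus the normal cone of a closed convex set has a unique absolutely continuous solution, which stays in the set \cite[Chapter~III]{Brezis}. As long as the observer of \cite{MFFL} has $\hat x\in\X$ and $y_e\in\Y$, it coincides with \eqref{eq:obs} in the raw mode.

For two states $x,\hat x$, put $e=\hat x-x$ and
\[
\zeta(x,\hat x)=\big(\hat x,\,h(x)-h(\hat x)\big),\qquad
\Psi_G(x,\hat x)=f(\hat x)-f(x)+G(\zeta(x,\hat x)).
\]
Note that $\zeta(\X\times\X)\subseteq Q_0$. We say that $G$ satisfies the \emph{two-point inequality} $\I(\lambda,b)$ if
\begin{equation}\label{eq:I}
\ip{e}{\Psi_G(x,\hat x)}\le-\lambda\norm e_P^2+b\norm e_P\qquad\forall x,\hat x\in\X .
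\end{equation}
Let $\kappa$ be a Lipschitz constant of $y\mapsto G(\hat x,y-h(\hat x))$ on $\Y$, from $\norm\cdot$ to $\norm\cdot_P$, uniformly in $\hat x\in\X$. The following standard Lyapunov computation shows that \eqref{eq:I} is exactly what must be validated.

\begin{proposition}\label{prop:equiv}
Let $\lambda>0$ and $b\ge0$. If $G$ satisfies $\I(\lambda,b)$, then all solutions of \eqref{eq:plant} and \eqref{eq:obs} satisfy
\begin{equation}\label{eq:iss}
\norm{e(t)}_P\le\exp(-\lambda t)\norm{e(0)}_P+\int_0^t\exp(-\lambda(t-\tau))\big(b+\norm{w(\tau)}_P+\kappa\norm{v(\tau)}\big)\,d\tau .
\end{equation}
Conversely, if \eqref{eq:iss} holds for all solutions with $u=w=0$ and $v=0$, then $G$ satisfies $\I(\lambda,b)$.
\end{proposition}

\begin{proof}
For almost every $t$, we have $\dot e=\Psi_G(x,\hat x)+g-w-a$, where $a\in\mathcal K(\hat x)$ and
\[
g=G(\hat x,\pi(y_e)-h(\hat x))-G(\zeta(x,\hat x)).
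\]
The map $\pi$ is nonexpansive and fixes $h(x)$, so $\norm g_P\le\kappa\norm v$. Since $x\in\X$, we have $\ip ea\ge0$. Hence the absolutely continuous function $V=\norm e_P$ satisfies
\[
\dot V\le-\lambda V+b+\norm w_P+\kappa\norm v
\]
almost everywhere on $\{V>0\}$. The same holds almost everywhere on $\{V=0\}$, where $\dot V=0$. Integration gives \eqref{eq:iss}.

For the converse, start from distinct interior points $x,\hat x$. The cone is inactive for a short time, and \eqref{eq:iss} is an equality at $t=0$. Comparing right derivatives gives \eqref{eq:I} for this pair. Such pairs are dense in $\X\times\X$.
\end{proof}

A network trained against \eqref{eq:mpdi} satisfies the two-point inequality in both modes. To quantify this, let $\X$ contain a $P$-ball of radius $r_0$ and have $P$-diameter $D_0$. Let $M_\varepsilon>0$ satisfy $\norm{D^2\varepsilon(x)[a,a']}_P\le M_\varepsilon\norm a_P\norm{a'}_P$ on $\X$.

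\begin{proposition}\label{prop:mpdi}
Suppose that \eqref{eq:mpdi} holds at rate $c_\circ$ and that $\norm\varepsilon_P\le b_\circ$ on $\X$. Then $G^{\rm raw}$ satisfies $\I(c_\circ,b_\circ)$, and $G^{\rm cen}$ satisfies $\I(c_\circ-l_\varepsilon,0)$, where
\begin{equation}\label{eq:leps}
l_\varepsilon=\frac{2b_\circ}{r_0}+3\sqrt{\frac{M_\varepsilon D_0b_\circ}{r_0}} .
\end{equation}
\end{proposition}

\begin{proof}
Fix $x,\hat x\in\X$ and put $F=f+\hat k(\cdot,h(x))$. Integrating \eqref{eq:mpdi} along the segment from $x$ to $\hat x$ gives $\ip e{F(\hat x)-F(x)}\le-c_\circ\norm e_P^2$. Moreover,
\[
\Psi_{G^{\rm raw}}=F(\hat x)-F(x)+\varepsilon(x),\qquad
\Psi_{G^{\rm cen}}=F(\hat x)-F(x)+\varepsilon(x)-\varepsilon(\hat x).
\]
The first claim follows. For the second, it suffices to show that $\varepsilon$ is $l_\varepsilon$-Lipschitz on $\X$ in the $P$-norm. This is an inequality of Landau type, and we may assume $b_\circ>0$.

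Let $x\in\X$ and $\tau\in(0,1]$. By convexity, $\X$ contains a $P$-ball of radius $\tau r_0$ whose center $x_\tau$ satisfies $\norm{x_\tau-x}_P\le\tau D_0$. If $\norm a_P=1$, the central difference between the points $x_\tau\pm\tau r_0a$ gives
\[
\norm{D\varepsilon(x_\tau)a}_P\le\frac{b_\circ}{\tau r_0}+\frac{M_\varepsilon\tau r_0}{2},
\qquad\text{hence}\qquad
\norm{D\varepsilon(x)a}_P\le\frac{b_\circ}{\tau r_0}+2M_\varepsilon D_0\tau .
\]
Take $\tau=\min\{1,(b_\circ/(2M_\varepsilon r_0D_0))^{1/2}\}$. The last bound is at most $2b_\circ/r_0$ if $\tau=1$, and equals $(8M_\varepsilon D_0b_\circ/r_0)^{1/2}$ otherwise.
\end{proof}

\section{Robustness Analysis from a Graded Validation Set}\label{sec:robust}

In this section, $C$ depends only on $n,p,s,P,\ell_0$ and a Lipschitz constant $L_h$ of $h$ on $\X$. It does not depend on $f$, $G$, $M$ or the margin.

\subsection{Learning error bound guarantees}

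A \emph{dyadic cube} is a closed cube obtained from $Q_0$ by repeatedly halving all sides. It has $2^d$ children. A dyadic cube $Q$ of side $\ell$ has diameter $\rho_Q=\sqrt d\,\ell$. We call it \emph{central} if it meets $\{\nu=0\}$. If $Q$ is not central, then $\norm\nu\ge\ell$ on $Q$, because the endpoints of its $\nu$-intervals are multiples of $\ell$ and one of these intervals misses $0$.

Let $(\xi_Q,\nu_Q)$ be the center of $Q$. The \emph{base point} $z_Q\in Q$ is $(\xi_Q,0)$ if $Q$ is central, and $(\xi_Q,\nu_Q)$ otherwise. One evaluation gives the Taylor polynomial $T_Q$ of $G$ of degree $s-1$ at $z_Q$. Define
\begin{equation}\label{eq:E}
E_Q(\nu)=
\begin{cases}
M\rho_Q^{s-1}\norm\nu & \text{in the centered mode, if $Q$ is central},\\
M\rho_Q^{s} & \text{otherwise}.
\end{cases}
\end{equation}

\begin{lemma}\label{lem:taylor}
Under Assumption~\ref{ass:M}, every $z=(\xi,\nu)\in Q$ satisfies
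\[
\norm{G(z)-T_Q(z)}_P\le E_Q(\nu)\le M\rho_Q^s .
\]
In the centered mode, also $E_Q(\nu)\le\sqrt d\,M\rho_Q^{s-1}\norm\nu$.
\end{lemma}

\begin{proof}
Taylor's theorem gives $\norm{G-T_Q}_P\le M\rho_Q^s$ and $\norm{D(G-T_Q)}_P\le M\rho_Q^{s-1}$ on $Q$. Suppose that the mode is centered and $Q$ is central. Then $T_Q(\cdot,0)$ is the Taylor polynomial of $G(\cdot,0)=0$, so $G-T_Q$ vanishes at $(\xi,0)\in Q$. Integration from $(\xi,0)$ to $(\xi,\nu)$ gives the first inequality in this case. The remaining claims follow from $\norm\nu\le\rho_Q$ on central cubes and $\norm\nu\ge\rho_Q/\sqrt d$ on the others.
\end{proof}

Fix a margin $m\in(0,M/2]$ and put
\begin{equation}\label{eq:beta}
\Lambda=\frac Mm,\qquad
\beta=\begin{cases}0&\text{in the centered mode},\\ M\Lambda^{-s/(s-1)}&\text{in the raw mode}.\end{cases}
\end{equation}
We call a dyadic cube $Q$ \emph{coarse} if there are $x,\hat x\in\X$ with $\zeta(x,\hat x)=(\hat x,\nu)\in Q$ and
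\begin{equation}\label{eq:coarse}
2E_Q(\nu)>m\norm e_P+\beta .
\end{equation}
This property involves neither $f$ nor the values of $G$. On a cube that is not coarse, one evaluation determines $G(\zeta(x,\hat x))$ up to $(m\norm e_P+\beta)/2$.

\begin{proposition}\label{prop:count}
The number of coarse cubes, of all sizes together, is at most $C\N(\Lambda)$.
\end{proposition}

\begin{proof}
Let $Q$ be coarse with side $\ell$, and let $x,\hat x$ satisfy \eqref{eq:coarse}.

\underline{Coarse cubes are not too small.}
In the centered mode, Lemma~\ref{lem:taylor} and $\norm\nu\le L_h\norm e$ give $m\norm e_P<CM\ell^{s-1}\norm e_P$. In the raw mode, we have $2M\rho_Q^s>M\Lambda^{-s/(s-1)}$. In both cases,
\begin{equation}\label{eq:lmin}
\ell\ge C^{-1}\Lambda^{-1/(s-1)} .
\end{equation}

\underline{Small coarse cubes come from nearby states.}
By \eqref{eq:coarse} and Lemma~\ref{lem:taylor}, $m\norm e_P<2M\rho_Q^s$. Also $\norm e\le\sqrt n\,\ell_0$. Therefore
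\[
\norm e\le r_\ell:=C\min\{1,\Lambda\ell^s\}.
\]
By \eqref{eq:lmin} and $\ell\le\ell_0$, we may choose the constant so that $r_\ell\ge\ell$. Lemma~\ref{lem:cover} in Appendix~A then bounds the number of coarse cubes of side $\ell$ by
\begin{equation}\label{eq:level}
C\ell^{-n}(r_\ell/\ell)^q\le C\min\big\{\ell^{-n-q},\ \Lambda^q\ell^{\,q(s-1)-n}\big\}.
\end{equation}

\underline{Summation over dyadic sides.}
The sides $\ell\ge\Lambda^{-1/s}$ contribute at most $C\Lambda^{(n+q)/s}$, by the first term in \eqref{eq:level}. This is at most $C\N(\Lambda)$, since $(n+q)/s\le n/(s-1)$ exactly when $n\ge q(s-1)$.

The other sides lie between $C^{-1}\Lambda^{-1/(s-1)}$ and $\Lambda^{-1/s}$, and we use the second term. If $n>q(s-1)$, the geometric sum is dominated by the smallest side and is at most $C\Lambda^{n/(s-1)}$. If $n<q(s-1)$, it is dominated by the largest side and is at most $C\Lambda^{(n+q)/s}$. If $n=q(s-1)$, it has at most $C\log\Lambda$ terms, each at most $C\Lambda^q$.
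\end{proof}

\subsection{Robustness and disturbance rejection analysis}

Given $\lambda>0$ and $b\ge0$, we say that $Q$ \emph{passes} if
\begin{equation}\label{eq:test}
\ip{e}{f(\hat x)-f(x)+T_Q(\hat x,\nu)}+E_Q(\nu)\norm e_P\le-\lambda\norm e_P^2+b\norm e_P
\end{equation}
for all $x,\hat x\in\X$ with $\zeta(x,\hat x)=(\hat x,\nu)\in Q$. The test involves the known plant and one polynomial, and makes no further call to the network. Its cost is treated in Proposition~\ref{prop:cost}.

\begin{algorithm}[ht]
\caption{Graded validation of a learning-based contraction observer}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $f,h,\X,Q_0,P$; the mode; $s$ and $M$; targets $\lambda>0$ and $b\ge0$.
\State Initialize a queue with $Q_0$.
\While{the queue is not empty}
\State Remove a cube $Q$ and evaluate $G$ at $z_Q$.
\State If $Q$ does not pass \eqref{eq:test}, add its $2^d$ children to the queue.
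\EndWhile
\State \textbf{Accept.}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{ass:plant} and~\ref{ass:M} hold, and let $\lambda>0$ and $b\ge0$.
\begin{enumerate}
\item[(i)] If Algorithm~\ref{alg} accepts, then the observer \eqref{eq:obs} satisfies \eqref{eq:iss} for every initial estimate in $\X$ and all $u,w,v$, as long as $x(t)\in\X$. In particular, if $\norm w_P\le\bar w_P$ and $\norm v\le\bar v$, then
\[
\norm{e(t)}_P\le\exp(-\lambda t)\norm{e(0)}_P+\frac{1-\exp(-\lambda t)}{\lambda}\,\big(b+\bar w_P+\kappa\bar v\big).
\]
\item[(ii)] Let $0<m\le M/2$, let $\beta$ be given by \eqref{eq:beta}, and let $b\ge\beta$. If $G$ satisfies $\I(\lambda+m,b-\beta)$, then Algorithm~\ref{alg} accepts after at most $C\N(M/m)$ evaluations. It does not need to know $m$.
\end{enumerate}
In the centered mode $\beta=0$, so \emph{(ii)} allows $b=0$. The certified error then tends to zero exponentially in the absence of noise.
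\end{theorem}

\begin{proof}
(i) On acceptance, the cubes that passed cover $Q_0$. For $x,\hat x\in\X$, choose one of them containing $\zeta(x,\hat x)$. By Lemma~\ref{lem:taylor}, $\ip e{\Psi_G(x,\hat x)}$ is at most the left side of \eqref{eq:test}. Thus $\I(\lambda,b)$ holds, and Proposition~\ref{prop:equiv} applies.

(ii) By Lemma~\ref{lem:taylor} and the hypothesis, the left side of \eqref{eq:test} is at most
\[
\ip e{\Psi_G(x,\hat x)}+2E_Q(\nu)\norm e_P
\le-\lambda\norm e_P^2+b\norm e_P+\big(2E_Q(\nu)-m\norm e_P-\beta\big)\norm e_P .
\]
Hence every cube that is not coarse passes. Every evaluated cube is therefore $Q_0$ or a child of a coarse cube. By Proposition~\ref{prop:count}, there are at most $1+2^dC\N(M/m)$ of these.
\end{proof}

\begin{corollary}\label{cor:compare}
Suppose that \eqref{eq:mpdi} holds at a rate $c_\circ>0$, and that $\norm\varepsilon\le\varepsilon_\circ$ on $\X$. Put $b_\circ=\sqrt{\lambda_{\max}(P)}\,\varepsilon_\circ$.
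\begin{enumerate}
\item[(i)] For $\norm w\le\bar w$ and $\norm v\le\bar v$, the raw observer \eqref{eq:obs} satisfies
\[
\norm{e(t)}\le\sqrt{\cond(P)}\Big(\exp(-c_\circ t)\norm{e(0)}+\frac{\varepsilon_\circ+\bar w+\kappa_y\bar v}{c_\circ}\Big).
\]
With $(c_\circ,\varepsilon_\circ)=(c_\star,\varepsilon_\star)$, this needs only $c_\star>0$, and it implies \eqref{eq:old} whenever $\eta_1>0$.
\item[(ii)] Let Assumption~\ref{ass:M} hold and let $0<m\le M/2$. In the raw mode, if $m<c_\circ$, Algorithm~\ref{alg} accepts $(\lambda,b)=(c_\circ-m,b_\circ+\beta)$. In the centered mode, if $m+l_\varepsilon<c_\circ$, it accepts $(\lambda,b)=(c_\circ-l_\varepsilon-m,0)$. In both cases it uses at most $C\N(M/m)$ evaluations.
\end{enumerate}
\end{corollary}

\begin{proof}
The estimate in (i) follows from Propositions~\ref{prop:equiv} and~\ref{prop:mpdi} with $\kappa=\sqrt{\lambda_{\max}(P)}\,\kappa_y$. If $\eta_1>0$, then $c_\star=\eta_1+\lambda_{\max}(P)\ge2\sqrt{\eta_1\lambda_{\max}(P)}$. Hence $c_\star>\eta_1$ and $\sqrt{\cond(P)}/c_\star\le1/(2\sqrt{\eta_1\lambda_{\min}(P)})$. Part (ii) combines Proposition~\ref{prop:mpdi} with Theorem~\ref{th:main}(ii).
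\end{proof}

In (ii), $c_\circ$ and $\varepsilon_\circ$ may be the true rate and residual of the network. They need not have been verified beforehand, since acceptance is itself the proof.

\begin{remark}
Suppose that the input enters both the plant and the observer through a term $\Phi(x,u)$ that is $l_\Phi$-Lipschitz in $x$. The proof of Proposition~\ref{prop:equiv} then gives \eqref{eq:iss} with rate $\lambda-l_\Phi\sqrt{\cond(P)}$, at no further validation cost. The corresponding loss in \cite[Theorem~2]{MFFL} is $l_\Phi\cond(P)$.
\end{remark}

The next result shows that the saving in evaluations is not offset by the cost of the tests. It also covers plants that, as in \cite{MFFL}, are accessed only at sample points.

\begin{proposition}\label{prop:cost}
Let $\X$ be semialgebraic.
\begin{enumerate}
\item[(i)] If $f$ and $h$ are semialgebraic, for instance polynomial, then each test \eqref{eq:test} takes a number of arithmetic operations and comparisons that is bounded independently of $Q,G,M,\lambda$ and $b$.
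\item[(ii)] Let $f$ and $h$ be arbitrary $\mathcal C^s$ maps, and put $\widetilde G(\xi,a)=\Psi_G(\xi+a,\xi)$. Suppose that $\widetilde M$ bounds $\norm{D^s\widetilde G}_P$ on a cube that contains $\X\times(\X-\X)$ and has its center on $\{a=0\}$. Then Theorem~\ref{th:main} holds, with $\widetilde M$ in place of $M$ and with $q=n$, for a procedure that uses $f,h,\hat k$ only through their derivatives at sample points. Each of its tests has bounded cost.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Passing is a fixed first-order formula over the reals. Its free variables are the coefficients of $T_Q$, the center and side of $Q$, and $M,\lambda,b$. By the Tarski--Seidenberg theorem \cite{BPR}, it is equivalent to a fixed finite Boolean combination of polynomial inequalities in these variables.

(ii) Regard $\widetilde G$ as a correction term for the auxiliary plant $\tilde f=0$, $\tilde h(x)=x$. Its two-point field is $\widetilde G(\hat x,x-\hat x)=\Psi_G(x,\hat x)$, and $\widetilde G(\xi,0)=G(\xi,0)$. The two problems thus have the same mode and the same inequality \eqref{eq:I}. Run Algorithm~\ref{alg} on the auxiliary problem and apply (i).
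\end{proof}

For $s=2$, part (ii) has total cost $O(\Lambda^n\log\Lambda)$ with $\Lambda=\widetilde M/m$, for every $p$.

\begin{remark}
The constant from quantifier elimination can be very large. It can be avoided in (ii) when $s=2$, $b=0$, the mode is centered and $\X$ is a polytope. In the auxiliary problem $\nu=-e$. Replace $E_Q(\nu)$ by $\gamma_Q\norm\nu_P$, where $\gamma_Q$ is the supremum of $E_Q(\nu)/\norm\nu_P$ over the points of $Q$ with $\nu\ne0$. This enlarges $E_Q$ by at most a constant factor, because $\norm\nu$ varies by a factor at most $1+\sqrt n$ on a noncentral cube. Only the constants in the proofs change. Each test now asks whether a quadratic function is nonpositive on a polytope in $\R^{2n}$.
\end{remark}

The same number of evaluations also determines stability when no constant metric certifies it. The next statement concerns information only and does not supply a test.

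\begin{corollary}\label{cor:free}
Let $G_0\in\G_0(M)$. Suppose that there are $\eta,\gamma,\lambda>0$ such that, for all $u,w$ and for $v=0$, its observer satisfies
\begin{equation}\label{eq:general}
\norm{e(t)}_P\le\eta\exp(-\lambda t)\norm{e(0)}_P+\gamma\int_0^t\exp(-\lambda(t-\tau))\norm{w(\tau)}_P\,d\tau .
\end{equation}
Let $0<m\le M/2$ and $m<\lambda/\gamma$. There is a set $\mathcal V_m$ of at most $C\N(M/m)$ points, independent of $f$ and $G_0$, with the following property. Every $G\in\G_0(M)$ that has the same evaluations as $G_0$ on $\mathcal V_m$ satisfies \eqref{eq:general} for all $u,w,v$, with $\lambda-\gamma m$ in place of $\lambda$ and $\norm w_P+\kappa\norm v$ in place of $\norm w_P$.
\end{corollary}

\begin{proof}
Starting from $Q_0$, split coarse cubes until none is left. Let $\mathcal V_m$ be the set of base points of the final cubes. Proposition~\ref{prop:count} bounds its size. By Lemma~\ref{lem:taylor},
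\[
\norm{(G-G_0)(\zeta(x,\hat x))}_P\le m\norm e_P\qquad\forall x,\hat x\in\X .
\]
Along a solution with correction $G$, put $g=G(\hat x,\pi(y_e)-h(\hat x))-G_0(\zeta(x,\hat x))$. Then $\norm g_P\le m\norm e_P+\kappa\norm v$. The same pair $(x,\hat x)$ is a solution with correction $G_0$ and signals $(u+g,w-g,0)$. By \eqref{eq:general}, the function $\psi(t)=\exp(\lambda t)\norm{e(t)}_P$ satisfies
\[
\psi(t)\le\eta\psi(0)+\gamma\int_0^t\exp(\lambda\tau)\big(\norm w_P+\kappa\norm v\big)\,d\tau+\gamma m\int_0^t\psi(\tau)\,d\tau .
\]
Gronwall's inequality gives the claim.
\end{proof}

\section{Optimality of the Validation Set}\label{sec:lower}

A \emph{validation procedure} knows the plant, $P$, $s$ and $M$. It chooses evaluation points adaptively, possibly at random, and may stop and accept. Its computing power is unrestricted. It \emph{separates} $G_0$ from a set $\mathcal B$ if it accepts $G_0$ with probability at least $2/3$, and each element of $\mathcal B$ with probability at most $1/3$. Its \emph{cost} is its expected number of evaluations on $G_0$. Methods that inspect the weights of the network are outside this model.

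Fix a smooth function $\varphi$ that has compact support in the open unit ball of $\R^d$ and equals $1$ near the origin. By scaling, there is $c_0=c_0(d,s)>0$ such that
\begin{equation}\label{eq:bump}
\Delta(z)=\varphi\Big(\frac{z-z_0}{R}\Big)g,\quad \norm g_P\le c_0MR^s
\quad\Longrightarrow\quad \norm{D^s\Delta}_P\le M/2 .
\end{equation}

\begin{lemma}\label{lem:needle}
Suppose that the differences $G_i-G_0$, $i=1,\dots,J$, have compact supports in pairwise disjoint open balls. Then every procedure that separates $G_0$ from $\{G_1,\dots,G_J\}$ has cost at least $J/3$.
\end{lemma}

\begin{proof}
Use the same random choices on $G_0$ and $G_i$. A run that accepts $G_0$ without evaluating in the $i$th ball also accepts $G_i$. Hence the run on $G_0$ evaluates in that ball with probability at least $1/3$. Sum over $i$.
\end{proof}

\subsection{Lower bound for stability certificates}

The following bound applies to every plant whose output map has full rank somewhere.

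\begin{theorem}\label{th:lower}
Suppose that $\partial h/\partial x$ has rank $q$ at an interior point $x_0$ of $\X$. There is a constant $C$, depending only on $s,P,\X$ and $h$, with the following property. Let $G_0\in\G_0(M/2)$ and $L>0$ satisfy $\norm{\Psi_{G_0}(x,\hat x)}_P\le L\norm e_P$ on $\X\times\X$, and let $M/L\ge C$. Let $\mathcal B$ be the set of $G\in\G_0(M)$ such that $\Psi_G(x,\hat x)=0$ for two distinct interior points $x,\hat x$. Then every procedure that separates $G_0$ from $\mathcal B$ has cost at least $C^{-1}\N(M/L)$.

For every $G\in\mathcal B$, there is a noise-free solution with a constant input whose error is constant and nonzero. Moreover, \eqref{eq:iss} with $b=0$ fails for every $\lambda>0$, even if only $u=0$ is considered.
\end{theorem}

\begin{proof}
If $\Psi_G(x,\hat x)=0$, then $u=-f(x)$ makes both $x$ and $\hat x$ stationary. Also, $\I(\lambda,0)$ fails at this pair, so the converse in Proposition~\ref{prop:equiv} gives the last claim. It remains to bound the cost. Put $\Lambda=M/L$.

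\underline{Local coordinates.}
Choose $U\in\R^{n\times q}$ with orthonormal columns such that $\frac{\partial h}{\partial x}(x_0)U$ is injective. Define $Z(\xi,a)=\zeta(\xi+Ua,\xi)$. Its derivative at $(x_0,0)$ is the injective map $(\xi',a')\mapsto(\xi',\frac{\partial h}{\partial x}(x_0)Ua')$. Hence there are $\sigma,r_1\in(0,1]$ such that, on the box
\[
\norm{\xi-x_0}_\infty\le r_1,\qquad\norm a_\infty\le2r_1,
\]
both $\xi$ and $\xi+Ua$ are interior to $\X$, and $\norm{Z(\omega)-Z(\omega')}\ge\sigma\norm{\omega-\omega'}$.

\underline{A packing at all scales.}
Put $K=2\sqrt{q\lambda_{\max}(P)}/(c_0\sigma^s)$. For $r=4^{-i}r_1$, $i\ge0$, let $R_r=(Kr/\Lambda)^{1/s}$. Keep the scales with $R_r\le r/4$, that is,
\begin{equation}\label{eq:scales}
(4^sK/\Lambda)^{1/(s-1)}\le r\le r_1 .
\end{equation}
At each such scale, take a grid of spacing $2R_r$ in $\{\norm{\xi-x_0}_\infty\le r_1\}\times[r,2r]^q$ with at least $(r_1/R_r)^n(r/(2R_r))^q$ points.

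Two distinct grid points, of scales $r$ and $r'$, are at distance at least $R_r+R_{r'}$. This is clear if $r=r'$. If $r'\le r/4$, their coordinates $a_1$ differ by at least $r-2r'\ge r/2\ge R_r+R_{r'}$. The open balls with centers $Z(\xi,a)$ and radii $\sigma R_r$ are therefore pairwise disjoint. They miss $\{\nu=0\}$, since the $\nu$-component of the center has norm $\norm{Z(\xi,a)-Z(\xi,0)}\ge\sigma r$.

\underline{One perturbation in each ball.}
For a grid point, put $x=\xi+Ua$ and $\hat x=\xi$. Then
\[
\norm{\Psi_{G_0}(x,\hat x)}_P\le2L\sqrt{q\lambda_{\max}(P)}\,r=c_0M(\sigma R_r)^s .
\]
Add to $G_0$ the bump \eqref{eq:bump} with $z_0=Z(\xi,a)$, $R=\sigma R_r$ and $g=-\Psi_{G_0}(x,\hat x)$. The result $G$ lies in $\G_0(M)$ and satisfies $\Psi_G(x,\hat x)=0$. Thus $G\in\mathcal B$.

\underline{Counting.}
The number of balls is at least
\[
C^{-1}\Lambda^{(n+q)/s}\sum_r r^{(q(s-1)-n)/s},
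\]
where $r$ runs over the scales in \eqref{eq:scales}. Let $\Lambda$ be large. If $n<q(s-1)$, keep the term $r=r_1$. If $n=q(s-1)$, there are at least $C^{-1}\log\Lambda$ terms, all equal to $1$. If $n>q(s-1)$, keep the smallest scale. It is at most $C\Lambda^{-1/(s-1)}$ and gives the exponent
\[
\frac{n+q}{s}+\frac{n-q(s-1)}{s(s-1)}=\frac n{s-1}.
\]
In each case there are at least $C^{-1}\N(\Lambda)$ balls, and Lemma~\ref{lem:needle} applies.
\end{proof}

Fix such a plant and a centered correction $G_0$ satisfying \eqref{eq:general}. Theorem~\ref{th:lower} and Corollary~\ref{cor:free} show that the least number of evaluations establishing its E-ISS, for all inputs, has exact order $\N(M)$ as $M\to\infty$.

\subsection{Lower bound for the MPDI}

For a correction $G$, let $J_G(\hat x,y)$ be the Jacobian in $\hat x$ of $f(\hat x)+G(\hat x,y-h(\hat x))$. The MPDI at a rate $c\ge0$ implies $\tr J_G=\tr(P^{-1}\He\{PJ_G\})\le0$, whatever the constant metric.

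\begin{theorem}\label{th:mpdi}
Suppose that $\Y$ has nonempty interior. There is a constant $C$, depending only on $s,P,\X,\Y$ and $h$, with the following property. Let $G_0\in\G_0(M/2)$ and $L>0$ satisfy $|\tr J_{G_0}|\le L$ on $\X\times\Y$, and let $M/L\ge C$. Let $\mathcal B'$ be the set of $G\in\G_0(M)$ for which the MPDI on $\X\times\Y$ fails at every rate $c\ge0$ and in every constant metric. Then every procedure that separates $G_0$ from $\mathcal B'$ has cost at least $C^{-1}(M/L)^{(n+p)/(s-1)}$.
\end{theorem}

\begin{proof}
Consider the points $(\xi,y-h(\xi))$ with $\xi$ interior to $\X$, $y$ interior to $\Y$ and $y\ne h(\xi)$. They form a nonempty open set that misses $\{\nu=0\}$. For $R\le C^{-1}$, it contains at least $C^{-1}R^{-d}$ disjoint open balls of radius $R$. For a ball with center $z_0=(\xi^0,\nu^0)$, put
\[
\Delta(z)=2L\,(\xi_1-\xi^0_1)\,\varphi\big((z-z_0)/R\big)\,\mathsf e_1 .
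\]
Then $\norm{D^s\Delta}_P\le C_1LR^{1-s}$, with $C_1=C_1(d,s,P)$. Choose $R=(2C_1L/M)^{1/(s-1)}$, so that $G_0+\Delta\in\G_0(M)$. At $z_0$ we have $\partial_\nu\Delta=0$ and $\partial_\xi\Delta=2L\mathsf e_1\mathsf e_1^T$. Hence $\tr J_{G_0+\Delta}\ge L>0$ at the corresponding point of $\X\times\Y$, and $G_0+\Delta\in\mathcal B'$. Apply Lemma~\ref{lem:needle}.
\end{proof}

\begin{corollary}\label{cor:minimax}
For all $n,p\ge1$ and $s\ge2$ there is $C=C(n,p,s)$ with the following property. Whenever $\Lambda=M/m\ge C$, there are a plant and a correction $G_0\in\G_0(M/2)$, satisfying the MPDI at rate $2m$, such that:
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} accepts $(\lambda,b)=(m,0)$ after at most $C\N(\Lambda)$ evaluations;
\item[(ii)] separating $G_0$ from the corrections in $\G_0(M)$ that violate \eqref{eq:iss} with $(\lambda,b)=(m,0)$ costs at least $C^{-1}\N(\Lambda)$;
\item[(iii)] separating $G_0$ from $\mathcal B'$ costs at least $C^{-1}\Lambda^{(n+p)/(s-1)}$.
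\end{enumerate}
\end{corollary}

\begin{proof}
Take $\X=[-1,1]^n$, $\Y=[-1,1]^p$, $Q_0=[-2,2]^d$, $P=I$, and
\begin{equation}\label{eq:hard}
\begin{gathered}
h(x)=(x_1,\dots,x_q,0,\dots,0),\qquad f(x)=-2m(0,\dots,0,x_{q+1},\dots,x_n),\\
G_0(\xi,\nu)=2m(\nu_1,\dots,\nu_q,0,\dots,0).
\end{gathered}
\end{equation}
Then $D^sG_0=0$, $J_{G_0}=-2mI$ and $\Psi_{G_0}=-2me$. Apply Theorem~\ref{th:main}, Theorem~\ref{th:lower} with $L=2m$, and Theorem~\ref{th:mpdi} with $L=2nm$.
\end{proof}

\subsection{Autonomous systems with arbitrary overshoot}

The nonconvergent solutions in Theorem~\ref{th:lower} use a constant input. One might hope for a cheaper certificate if $u=0$ and any overshoot and any positive rate are acceptable. For $p\ge n$ there is none, because $f=0$ in \eqref{eq:hard} and that input is zero. The next result covers $n>p(s-1)$.

\begin{proposition}\label{prop:auto}
Suppose that $h_1(x)=x_1$. Suppose also that the flow of $f$ preserves a probability measure $\mu$ with bounded density, carried by a compact invariant set $\mathcal A$ in the interior of $\X$. Let $G_0\in\G_0(M/2)$ and $L>0$ satisfy $|\tr J_{G_0}(x,h(x))|\le L$ on $\mathcal A$.

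Consider a deterministic procedure that accepts $G\in\G_0(M)$ only if, for some $\eta,\lambda>0$, all solutions with $u=w=0$ and $v=0$ satisfy $\norm{e(t)}\le\eta\exp(-\lambda t)\norm{e(0)}$. If it accepts $G_0$ after $N$ evaluations, then
\[
N+1\ge C^{-1}(M/L)^{n/(s-1)},
\]
where $C$ depends only on $n,p,s,P$ and the bound on the density.
\end{proposition}

\begin{proof}
Let $(\xi^i,\nu^i)$, $i=1,\dots,N$, be the evaluation points. Choose $R=C^{-1}(N+1)^{-1/n}$ so that the balls of radius $3R$ about the $\xi^i$ have total $\mu$-measure at most $1/2$. Mollify, at scale $R$, the indicator of the set of points at distance at least $2R$ from all $\xi^i$. This gives a smooth $\phi:\R^n\to[0,1]$ that vanishes near each $\xi^i$ and satisfies
\[
\int\phi\,d\mu\ge\frac12,\qquad \norm{D^j\phi}\le CR^{-j}\quad(j\le s).
\]
Put $\Delta(\xi,\nu)=-2L\,\phi(\xi)\,\varphi(0,\nu/R)\,\nu_1\mathsf e_1$. Then $\Delta(\cdot,0)=0$ and $\norm{D^s\Delta}_P\le CLR^{1-s}$. If the claimed bound fails, with its constant chosen large enough, this is at most $M/2$. Then $G=G_0+\Delta$ lies in $\G_0(M)$. It has the same evaluations as $G_0$, so it is accepted.

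Let $\Gamma(t,x)$ be the transition matrix of the error dynamics linearized at $e=0$, along the trajectory from $x\in\mathcal A$. The coefficient matrix at a point $x$ is
\[
J_G(x,h(x))=J_{G_0}(x,h(x))+2L\phi(x)\mathsf e_1\mathsf e_1^T .
\]
By Liouville's formula and the invariance of $\mu$,
\[
\int\log\det\Gamma(t,x)\,d\mu(x)=t\int\tr J_G(x,h(x))\,d\mu(x)\ge t(-L+L)=0 .
\]
So for each $t$ there is $x\in\mathcal A$ with $\norm{\Gamma(t,x)}\ge1$.

On the other hand, the cone in \eqref{eq:obs} is inactive on $[0,t]$ when $e(0)$ is small. Letting $e(0)\to0$ in the exponential estimate for $G$ gives $\norm{\Gamma(t,x)}\le\eta\exp(-\lambda t)$ for all $x\in\mathcal A$. This is a contradiction for large $t$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}[An autonomous worst case]
Let $p<n$, $\X=[-1,1]^n$, $\Y=[-1,1]^p$ and $h(x)=Hx=(x_1,\dots,x_p)$. Let $f(x)=mSx$, where $S$ is skew-symmetric and tridiagonal with ones above the diagonal. The flow preserves the uniform measure on the ball of radius $1/2$.

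The pair $(S,H)$ is observable. Hence there are $B$ and $P\succ0$, independent of $m$, with $\He\{P(S-BH)\}\preceq-2P$. The correction $G_0(\xi,\nu)=mB\nu$ satisfies $\I(2m,0)$, and Proposition~\ref{prop:auto} applies with $L=Cm$. Its bound matches Theorem~\ref{th:main} when $n>p(s-1)$.

Together with \eqref{eq:hard} for $p\ge n$, this covers all $n$ and $p$ when $s=2$. In that case the order $\N(M/m)$ is optimal among deterministic procedures even for certifying only noise-free exponential convergence with an autonomous plant.
\end{example}

\begin{example}[A certificate without the MPDI]
Let $n=p=1$, $f=0$, $h(x)=x$, $\X=\Y=[-1,1]$, $P=1$ and $G(\xi,\nu)=\nu(2+\sin10\nu)$. Since $\nu=-e$, the inequality $\I(1,0)$ holds. Algorithm~\ref{alg} therefore accepts $(\lambda,0)$ for every $\lambda\in(0,1)$. However, $J_G=-(2+\sin10\nu+10\nu\cos10\nu)$ is positive at the first positive zero of $\sin10\nu$. The MPDI thus fails at every rate $c\ge0$.
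\end{example}

Table~\ref{tab} compares the orders. The pairs $(2,1)$ and $(3,1)$ are the dimensions of the benchmarks in \cite{MFFL}. The entries are proved orders. We have not run the algorithm on the networks trained there.

\begin{table}[ht]
\centering
\caption{Number of evaluations for a rate loss $m$, up to constants. Here $\Lambda=(l_f+\kappa_2)/m$ for the uniform grid, and $\Lambda=M/m$ in the last two columns.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
$(n,p)$ & $s$ & Uniform grid \cite{MFFL} & MPDI lower bound & Theorem~\ref{th:main}\\
\hline
$(2,1)$ & $2$ & $\Lambda^{3}$ & $\Lambda^{3}$ & $\Lambda^{2}$\\
$(2,1)$ & $3$ & $\Lambda^{3}$ & $\Lambda^{3/2}$ & $\Lambda\log\Lambda$\\
$(3,1)$ & $2$ & $\Lambda^{4}$ & $\Lambda^{4}$ & $\Lambda^{3}$\\
$(3,1)$ & $3$ & $\Lambda^{4}$ & $\Lambda^{2}$ & $\Lambda^{3/2}$\\
$(6,5)$ & $2$ & $\Lambda^{11}$ & $\Lambda^{11}$ & $\Lambda^{6}$\\
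\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}

For a known plant on a compact convex set and a correction term with a known derivative bound, the worst-case number of evaluations needed for a floor-free E-ISS certificate at margin $m$ has order $\N(M/m)$. This is strictly below the cost of verifying the MPDI. With a bound on second derivatives, the exponent is the state dimension, whatever the number of outputs.

The certificate can only confirm a margin that the trained network has, and its constants grow with the dimension. The lower bounds show that a smaller worst-case order requires further information, such as the weights or the architecture of the network. One case remains open. For $p<n\le p(s-1)$, we do not know whether a smaller order is possible when only $u=0$ is considered and arbitrary overshoot is allowed.

\section*{Appendix A: A Covering Estimate}

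\begin{lemma}\label{lem:cover}
Let $\ell$ be the side of a dyadic cube and let $r\ge\ell$. At most $C\ell^{-n}(r/\ell)^q$ dyadic cubes of side $\ell$ contain a point $\zeta(x,\hat x)$ with $x,\hat x\in\X$ and $\norm{\hat x-x}\le r$. The constant depends only on $n,p,\ell_0$ and $L_h$.
\end{lemma}

\begin{proof}
Suppose that $p\le n$. The points in question have $\norm\nu\le L_hr$. They therefore meet at most $(\ell_0/\ell)^n(2L_hr/\ell+2)^p$ dyadic cubes of side $\ell$.

Suppose that $p>n$. The pairs $(\hat x,e)$ lie in the product of a cube of side $\ell_0$ and a cube of side $2r$ in $\R^n$. Cover this product by at most $(\ell_0/\ell)^n(2r/\ell+1)^n$ cubes of side $\ell$. Since $\zeta$ is Lipschitz on $\X\times\X$, the admissible pairs in each of these cubes have an image of diameter at most $C\ell$. That image meets at most $C$ dyadic cubes of side $\ell$.
\end{proof}

\end{document}
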